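# REGENERATIVE SIMULATION AT ALL INPUT PARAMETERS AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap input uncertainty quantification requires a steady-state mean at many input parameters. Existing estimators borrow regenerative cycles from nearby parameters, at the price of smoothing bias or of likelihood ratios whose variance may be infinite. For continuous inputs from a regular $d$-dimensional exponential family, we construct one random tree of input sequences that contains an exactly distributed cycle for every parameter in a ball. Cost is the number of simulator steps, and copying the simulator's state is free. For every simulator, the tree has the least possible expected cost, up to a constant factor and a doubling of the ball. Finite expected cost is achievable on all compact parameter sets if and only if the number of inputs per cycle has a locally integrable moment of order $1+d/2$. Under polynomial moment bounds, we also determine the minimax cost of estimating the whole response surface to accuracy $\varepsilon$. With second moments and a fixed ball, it has order $\varepsilon^{-\max(2,\,1+d/2)}$. Procedures that pool whole cycles need order $\varepsilon^{-(2+d/2)}$, even with likelihood ratios.

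## 1 INTRODUCTION

When the input distributions of a simulation model are fitted to data, the model has to be examined at every parameter that the data leave plausible. Input uncertainty quantification (IUQ) usually does this by evaluating the performance measure at many bootstrapped parameters; see Barton et al. (2022) for a survey. A separate run at each parameter is expensive. It is therefore natural to ask how much work different parameters can share.

He, Song, and Feng (2023) study this question for regenerative models, and He, Feng, and Song (2024) continue the study for general ratios of means. The 2023 paper proposes two estimators. The first averages cycles from the $k$ nearest simulated parameters (kNN). With $N$ cycles and $d$ parameters, its mean squared error (MSE) bound is at best of order $N^{-4/(4+d)}$. The second adds likelihood ratio (LR) weights to reduce the dependence on $d$. The authors point out that these weights may produce infinite variance, and leave the effect of $k$ on the variance open. LR reuse itself is older; see Rubinstein and Shapiro (1993), Feng and Staum (2017) and Feng and Song (2019). These works analyze particular estimators and do not determine the least possible cost.

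We let parameters share the *beginning* of a cycle and separate as the cycle proceeds. Suppose that the inputs come from a regular exponential family and that the parameter ranges over a ball of radius $R$. Let $S$ be the number of inputs that a cycle reads. We obtain three results.

1. An exact, unweighted cycle can be generated for every parameter in the ball simultaneously. The expected number of simulator steps is at most a constant times the average of $\mathbb E[S(1+R\sqrt S)^d]$ over the doubled ball. Every exact method needs at least a constant times the same average over the original ball. Both bounds hold for each individual simulator (Theorem 1).
2. If $\mathbb E[S^{1+d/2}]$ is bounded and the ball shrinks, as it does when the data size grows, the entire continuum of cycles asymptotically costs as much as one cycle (Corollary 1).
3. Under polynomial moment bounds, we find the minimax cost of estimating the response surface, up to constants, both for all procedures and for those that pool whole cycles (Theorem 2). With second moments only, no design or weighting scheme for whole cycles improves on $N^{-4/(4+d)}$ in the worst case. Sharing the beginnings of cycles attains the optimal MSE, $N^{-\min(1,\,4/(2+d))}$.

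Several ingredients are known. Vakili (1991) drives related models with one event stream, and Hybinette and Fujimoto (2001) clone a simulation when its variants diverge. Wilson (2000) couples a continuum of distributions so that finitely many values serve a bounded parameter set. Within each block of inputs we use the Poisson representation of Li and El Gamal (2018); see also Angel and Spinka (2019). For *two* processes, couplings that maximize agreement at all times are given by Völlering (2016) and Ernst et al. (2019). The growth rate $t^{d/2}$ for $t$ inputs is familiar from universal coding (Shtarkov 1987; Clarke and Barron 1990). The new element is a coupling of the whole family that is efficient at every time and on every event. This is needed because the simulator decides which input sequences lead to long cycles.

Our constants depend on $d$. We count simulator steps and do not count the computation that prepares their inputs. The lower bounds concern the whole surface; a single prescribed quantile can be cheaper (Giles and Haji-Ali 2019).

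Section 2 specifies the cost model, and Section 3 constructs the coupling and the estimators. Section 4 contains the results and proofs. Section 5 applies them to two queues.

## 2 PROBLEM STATEMENT

The inputs $Z_1,Z_2,\ldots$ are i.i.d. random vectors with Lebesgue density
$$p_\theta(z)=\pi(z)\exp\{\theta^\top U(z)-\psi(\theta)\},\qquad \theta\in\mathbb R^d.$$
For a finite sequence $z=(z_1,\ldots,z_t)$, called a *prefix*, write $p_\theta(z)=\prod_i p_\theta(z_i)$. Its score is
$$\sigma_\theta(z)=\sum_{i=1}^t U(z_i)-t\nabla\psi(\theta).$$
The concatenation of $z$ and $w$ is written $zw$.

A *simulator* is a measurable rule, not depending on $\theta$, that reads inputs until a stopping time $S\ge1$. It then returns the cycle reward $Y$ and cycle length $A\ge0$, both functions of $Z_1,\ldots,Z_S$. The steady-state performance measure is
$$\eta(\theta)=\mathbb E_\theta[Y]/\mathbb E_\theta[A].$$

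A *step* extends an unfinished prefix that has already been executed, possibly the empty one, by one input. It reveals whether the cycle has ended and, if so, reveals $(Y,A)$. The simulator's state may be copied, so a shared prefix is paid for once. The *cost* of an experiment is its number of steps.

Let $\Theta$ be the closed ball with center $\widehat\theta$ and radius $R$, and let $2\Theta$ be the concentric ball of radius $2R$. In IUQ, $\widehat\theta$ is estimated from $m$ observations, and a radius of order $m^{-1/2}$ covers any fixed fraction of the bootstrap distribution. We condition on the data throughout. The symbols $p_\Theta$, $\mathbb P_\Theta$ and $\mathbb E_\Theta$ denote the uniform averages of $p_\theta$, $\mathbb P_\theta$ and $\mathbb E_\theta$ over $\Theta$, and likewise for $2\Theta$. Define
$$K(t)=(1+R\sqrt t)^d .$$
Roughly, $K(t)$ is the number of parameters in $\Theta$ that $t$ inputs can distinguish.

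An *exact simultaneous simulation* assigns to every $\theta\in\Theta$ an executed cycle whose inputs have the law of $(Z_1,\ldots,Z_S)$ under $\mathbb P_\theta$. Cycles assigned to different parameters may be dependent or identical.

An *estimation procedure* takes steps in any adaptive, randomized way and returns a function $\widehat\eta$ on $\Theta$. It knows the input family but learns about the simulator only through steps. We call it a *pooling procedure* if it generates each cycle afresh, with i.i.d. inputs at one parameter. That parameter may depend on all earlier observations and may lie outside $\Theta$. The final estimate may use all observed inputs and outputs. The kNN and kNN LR estimators are pooling procedures, whatever their design and choice of $k$.

## 3 PROPOSED ESTIMATORS

We first construct an infinite input sequence $X(\theta)$ for every $\theta\in\Theta$. The distinct prefixes of these sequences form the *input tree*. Its construction does not involve the simulator.

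**Poisson selection.** Let $\{r_\theta\}$ be probability densities for a block of inputs. Generate a Poisson process of points $(w_i,u_i)$ with Lebesgue intensity, where $w_i$ is a block and $u_i>0$. Parameter $\theta$ selects the $w_i$ that minimizes $u_i/r_\theta(w_i)$, with ties resolved by the smaller $u_i$. Nearby parameters tend to select the same block.

Repeating this independently across blocks has a weakness. A prefix may contain two large scores that cancel. Its likelihood is then nearly flat in $\theta$, yet the set of parameters that select both blocks is thin. We avoid this by generating blocks with large scores only where a whole region of parameters still shares its past.

**Blocks and pieces.** The construction uses constants $l_0,C_1,C_2$, chosen in Section 4.1. Blocks are indexed by $l=l_0,l_0+1,\ldots$, and block $l$ contains $2^l$ inputs. Put $\delta_l=2^{-l/2}$.

Subdivide the cube circumscribing $\Theta$ dyadically. A *piece* is a nonempty intersection of a dyadic subcube with $\Theta$. Let $\mathcal D_l$ consist of the pieces of the first generation whose cubes have diameter at most $\delta_l$, and let $\mathcal D_{l_0-1}=\{\Theta\}$. These are nested partitions into convex sets. Fix a point $\theta_D$ in each piece $D$.

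We also maintain a deterministic number $g_l(z,D)$ for each $D\in\mathcal D_l$ and each prefix $z$ through block $l$. For the empty prefix, $g_{l_0-1}=1/\delta_{l_0}$.

**Generating block $l$.** Fix $D\in\mathcal D_l$ and group its parameters by their current prefix $z$. A group is *whole* if it equals $D$, and *partial* otherwise. Let $M_D(z)$ be the subprobability density of the event that all of $D$ has the same prefix $z$.

Write $\delta=\delta_l$, and let $g$ be the value of $g_{l-1}$ at $z$ and the piece of $\mathcal D_{l-1}$ containing $D$. Define the set of *rare* blocks by
$$\mathcal R=\Big\{w:\ |\sigma_{\theta_D}(w)|>C_1\big(\sqrt{g/\delta}+g\delta\big)\Big\}.\tag{1}$$
For $\theta\in D$, put
$$e_\theta=\mathbb P_\theta(\mathcal R),\qquad v_\theta=\frac{p_\theta(z)}{M_D(z)},\qquad \kappa_\theta=\frac{1-v_\theta e_\theta}{1-e_\theta},\qquad \kappa'_\theta=\frac1{1-e_\theta}.$$
Each group performs a fresh Poisson selection, with densities
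$$r_\theta(w)=\begin{cases}p_\theta(w)\,[\,v_\theta 1_{\mathcal R}(w)+\kappa_\theta 1_{\mathcal R^c}(w)\,]&\text{for a whole group},\\ p_\theta(w)\,\kappa'_\theta 1_{\mathcal R^c}(w)&\text{for a partial group}.\end{cases}\tag{2}$$
Finally, set
$$g_l(zw,D)=\begin{cases}|\sigma_{\theta_D}(zw)|+C_2/\delta,&w\in\mathcal R,\\ g+|\sigma_{\theta_D}(w)|+C_2/\delta,&w\notin\mathcal R.\end{cases}\tag{3}$$
Lemma 3 verifies that (2) defines probability densities.

**Estimators.** Run the simulator along every branch of the tree until the cycle on that branch ends. Let $(S_j(\theta),Y_j(\theta),A_j(\theta))$ be the result for $\theta$ in the $j$th of $n$ independent trees. The *tree ratio estimator* is
$$\widehat\eta_{\rm tree}(\theta)=\frac{\sum_{j=1}^nY_j(\theta)}{\sum_{j=1}^nA_j(\theta)}.\tag{4}$$

When long cycles are too expensive, we use randomized truncation, as in Rhee and Glynn (2015). Cut tree $j$ at an independent depth $\tau_j\le T$, where $\mathbb P(\tau_j\ge t)=t^{-\gamma}$ for $1\le t\le T$ and $\gamma\ge0$. Estimate $\mathbb E_\theta[Y]$ by
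$$\widehat Y(\theta)=\frac1n\sum_{j=1}^nY_j(\theta)\,S_j(\theta)^\gamma\,1\{S_j(\theta)\le\tau_j\}.\tag{5}$$

For comparison, we use a pooling procedure with mixture LR weights (Veach and Guibas 1995; Feng and Staum 2017). Draw $n$ parameters uniformly from $2\Theta$, and run one cycle at each. If cycle $j$ has inputs $\mathbf Z_j$, set
$$\widehat Y(\theta)=\frac1n\sum_{j=1}^nY_j\,\frac{p_\theta(\mathbf Z_j)}{p_{2\Theta}(\mathbf Z_j)}\,1\{S_j\le T\}.\tag{6}$$
In both cases, define $\widehat A$ by replacing $Y$ with $A$. Return $\widehat Y/\max(\widehat A,1/L)$, where $1/L$ is a known lower bound on $\mathbb E_\theta[A]$.

## 4 ASYMPTOTIC ANALYSIS

Section 4.1 establishes the exactness and cost of the tree. Section 4.2 treats the estimator (4) and its bootstrap quantiles. Section 4.3 determines the minimax costs. The following assumption holds throughout.

**Assumption 1** The ball $2\Theta$ lies in a fixed compact convex subset $\Xi$ of the interior of the natural parameter space, and $\nabla^2\psi$ is positive definite on $\Xi$.

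Unless stated otherwise, positive constants $c,C,\lambda_0$ depend only on the input family and $\Xi$. In particular, they do not depend on $R$ or on the simulator. We ignore inputs with $\pi(z)=0$.

**Lemma 1** Let $z$ have length $t$, and let $\theta,\vartheta\in\Xi$.

(i) We have $|\sigma_\vartheta(z)-\sigma_\theta(z)|\le Ct|\vartheta-\theta|$ and
$$-Ct|\vartheta-\theta|^2\le\log\frac{p_\vartheta(z)}{p_\theta(z)}-(\vartheta-\theta)^\top\sigma_\theta(z)\le-ct|\vartheta-\theta|^2 .$$

(ii) For $0\le\lambda\le\lambda_0$, $\ \mathbb E_\theta\exp\{\lambda|\sigma_\theta(Z_1,\ldots,Z_t)|\}\le Ce^{C\lambda^2t}$.

(iii) If $\theta\in\Theta$, $0<\rho\le R$ and $t\rho^2\le2$, then
$$p_\theta(z)\,e^{\rho|\sigma_\theta(z)|/2}\le C\rho^{-d}\int_{|\vartheta-\theta|\le\rho}p_\vartheta(z)\,d\vartheta .$$

(iv) $\ cK(t)\,p_\Theta(z)\le\sup_{\theta\in\Theta}p_\theta(z)\le CK(t)\,p_{2\Theta}(z)$.

*Proof.* On a neighborhood of $\Xi$ we have $cI\preceq\nabla^2\psi\preceq CI$. Taylor's theorem gives (i). It also gives $\mathbb E_\theta e^{h^\top\sigma_\theta}\le e^{Ct|h|^2}$ for small vectors $h$. Bounding $|\sigma_\theta|$ by $\sqrt d$ times its largest absolute coordinate yields (ii).

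For (iii), integrate the lower bound in (i) over the cap $(\vartheta-\theta)^\top\sigma_\theta\ge\rho|\sigma_\theta|/2$, which occupies at least a fixed fraction of the ball. Taking $\rho=\min(R,t^{-1/2})$ gives the upper bound in (iv).

For the lower bound, let $\theta^*$ maximize $p_\theta(z)$ over $\Theta$. Then $(\theta-\theta^*)^\top\sigma_{\theta^*}\le0$ on $\Theta$, so $p_\theta(z)\le p_{\theta^*}(z)e^{-ct|\theta-\theta^*|^2}$. The average of the exponential over $\Theta$ is at most $C/K(t)$. ∎

### 4.1 Analysis on the input tree

**Lemma 2** Consider Poisson selection over a parameter set $B$. Put $\overline r=\sup_Br_\theta$ and $\underline r=\inf_Br_\theta$, and suppose $\int\overline r<\infty$ and $\int\underline r>0$. The expected counting measure of the distinct selected blocks has density at most $\overline r(w)/\int\underline r$. The event that all of $B$ selects the same block $w$ has density at least $\underline r(w)/\int\overline r$. In particular, each $\theta$ selects a block with density $r_\theta$.

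*Proof.* Almost surely, finitely many points lie below each multiple of $\overline r$, and some point has $\underline r(w_i)>0$. Hence all the minima are attained.

A point $(w,u)$ can be selected only if no other point $(w',u')$ satisfies $u'/\underline r(w')<u/\overline r(w)$. This has probability $\exp\{-u\int\underline r/\overline r(w)\}$. The point is selected by all of $B$ if no other point satisfies $u'/\overline r(w')\le u/\underline r(w)$. This has probability $\exp\{-u\int\overline r/\underline r(w)\}$.

By the Mecke formula (Last and Penrose 2017, Theorem 4.1), the expected number of Poisson points with a given property is the integral of the probability that an added point has it. Integrating over $u$ gives both bounds. For a singleton $B$, they coincide. ∎

Fix the end of block $l$ and a nonempty convex set $B\subset\Theta$. Let $M_l^+(z;B)$ be the density of the expected counting measure of the distinct prefixes held by parameters in $B$. Let $M_l^-(z;B)$ be the density of the event that all of $B$ holds the same prefix $z$. Thus $M_D$ in Section 3 is $M_{l-1}^-(\cdot\,;D)$. Inequalities between these densities are meant almost everywhere.

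**Lemma 3** There are constants $C_1,C_2$ such that, whenever $4\delta_{l_0}\le\lambda_0$, the construction is well defined and the following hold after block $l$, for every $D\in\mathcal D_l$.

(i) The prefix of each $\theta\in D$ has density $p_\theta$.

(ii) $g_l(z,D)\ge\max\{1/\delta_{l+1},\ \sup_{\theta\in D}|\sigma_\theta(z)|\}$.

(iii) If $B\subset D$ is convex with diameter $\Delta$, and $\theta\in B$, then
$$e^{-\Delta g_l(z,D)}p_\theta(z)\le M_l^-(z;B)\le M_l^+(z;B)\le e^{\Delta g_l(z,D)}p_\theta(z).$$

*Proof.* The claims are immediate for the empty prefix. Assume that they hold after block $l-1$. Fix $D\in\mathcal D_l$ and $z$, use the notation of Section 3, and put $x=g\delta\ge1$. No constant below depends on $l_0$.

By the induction hypothesis, we can choose a version of $M_D$ for which
$$1\le v_\theta\le e^x,\qquad|\nabla v_\theta|\le g\,v_\theta,\qquad\theta\in D.\tag{7}$$

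*Step 1: rare blocks have small mass.* Write $s(w)=|\sigma_{\theta_D}(w)|$. The block has length $\delta^{-2}$ and $D$ has diameter at most $\delta$. Lemma 1(i) therefore gives, for $\theta\in D$,
$$ce^{-\delta s(w)}\le\frac{p_\theta(w)}{p_{\theta_D}(w)}\le Ce^{\delta s(w)},\qquad|\sigma_\theta(w)|\le s(w)+C/\delta.\tag{8}$$
The threshold in (1) equals $C_1(\sqrt x/\delta+x)$. Markov's inequality and Lemma 1(ii), with $\lambda=\min(\lambda_0,\delta\sqrt x)$, give
$$\mathbb P_{\theta_D}(\mathcal R)\le Ce^{-(cC_1-C)x}.$$
Also $\mathbb E_{\theta_D}e^{4\delta s}\le C$. By (8) and the Cauchy–Schwarz inequality, we can fix $C_1$ so large that
$$\int_{\mathcal R}\sup_{\theta\in D}\big[(1+\delta|\sigma_\theta(w)|)\,p_\theta(w)\big]\,dw\le e^{-4x}.\tag{9}$$
The same integral over all blocks is at most $C$.

*Step 2: exactness.* By (7) and (9), $e_\theta\le e^{-4x}$ and $v_\theta e_\theta\le e^{-3x}$. Hence $\kappa_\theta,\kappa'_\theta\in[1/2,2]$, and both expressions in (2) are probability densities.

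Given that $\theta$ has prefix $z$, its group is whole with probability $1/v_\theta$. Moreover,
$$\kappa_\theta/v_\theta+(1-1/v_\theta)\,\kappa'_\theta=1.\tag{10}$$
Averaging (2) over the two kinds of group therefore gives $p_\theta(w)$, both on $\mathcal R$ and off it. This proves (i).

*Step 3: regularity of the selection densities.* By (7) and (9),
$$|\nabla e_\theta|\le e^{-4x}/\delta,\qquad|\nabla(v_\theta e_\theta)|\le(x+1)e^{-3x}/\delta.$$
Thus $\log\kappa_\theta$ and $\log\kappa'_\theta$ are Lipschitz on $D$ with constant $C/\delta$.

For either density in (2), it follows that $\int\sup_D|\nabla r_\theta|\le C/\delta$. Indeed, the part over $\mathcal R$ is at most $xe^{-3x}/\delta$, and the rest is bounded using the last sentence of Step 1. Furthermore, $\int\inf_Dr_\theta\ge c$. This follows from (8), since $\{\delta s\le C\}\setminus\mathcal R$ has $\mathbb P_{\theta_D}$-probability at least $1/2$ for a suitable $C$.

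Taking suprema and infima over $B$, we obtain
$$\int\overline r\le1+C\Delta/\delta,\qquad\int\underline r\ge\max(c,\,1-C\Delta/\delta)\ge e^{-C'\Delta/\delta}.$$
On $\mathcal R$, the density for a whole group is $p_\theta(zw)/M_D(z)$, whose logarithmic gradient is $\sigma_\theta(zw)$. Off $\mathcal R$, both logarithmic gradients have norm at most $s(w)+C/\delta$. Both densities in Lemma 2 therefore lie between $r_\theta(w)e^{-\Delta H(w)}$ and $r_\theta(w)e^{\Delta H(w)}$, where, for a constant $C_3$,
$$H(w)=\frac{C_3}{\delta}+\begin{cases}|\sigma_{\theta_D}(zw)|,&w\in\mathcal R,\\ s(w),&w\notin\mathcal R.\end{cases}$$

*Step 4: the induction for (iii).* A block $w\in\mathcal R$ arises only in whole groups. Since $M_D(z)r_\theta(w)=p_\theta(zw)$, both $M_l^+(zw;B)$ and $M_l^-(zw;B)$ lie within a factor $e^{\Delta H(w)}$ of $p_\theta(zw)$.

Now let $w\notin\mathcal R$. Abbreviate $p=p_\theta(z)$ and $M^\pm=M^\pm_{l-1}(z;B)$. Partial groups that meet $B$ have density $M^+-M_D$. Partial groups that contain $B$ have density $M^--M_D$. By (10),
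$$M_D\kappa_\theta+(M^\pm-M_D)\kappa'_\theta=p+(M^\pm-p)\kappa'_\theta .$$
Step 3 then gives
$$M_l^+(zw;B)\le[\,p+(M^+-p)\kappa'_\theta\,]\,p_\theta(w)e^{\Delta H(w)},$$
$$M_l^-(zw;B)\ge[\,p+(M^--p)\kappa'_\theta\,]\,p_\theta(w)e^{-\Delta H(w)}.$$
We have $0\le\kappa'_\theta-1\le2e^{-4x}$ and $\Delta\le\delta$. The induction hypothesis bounds the two brackets as follows:
$$p+(M^+-p)\kappa'_\theta\le pe^{g\Delta}\big(1+2g\Delta e^{-4x}\big)\le pe^{g\Delta+\Delta/\delta},$$
$$p+(M^--p)\kappa'_\theta\ge pe^{-g\Delta}\big(1-2g\Delta e^{-3x}\big)\ge pe^{-g\Delta-\Delta/\delta}.$$
Here we used $g\Delta=x\Delta/\delta$ and $2xe^{-3x}\le1/2$.

Thus (iii) holds with the update (3) whenever $C_2\ge C_3+1$. After increasing $C_2$, part (ii) follows from (3) and Lemma 1(i). ∎

The next lemma is the reason for treating rare blocks separately. It shows that $g_l$ is controlled by the score of the entire prefix, however large the scores of its individual blocks are.

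**Lemma 4** If $l_0$ is a sufficiently large constant, then for all $l\ge l_0$, $D\in\mathcal D_l$, $\theta\in D$ and $z$,
$$g_l(z,D)\le2|\sigma_\theta(z)|+C/\delta_l.$$

*Proof.* Follow the prefix $z$ and the pieces containing $\theta$. Write $w_i$ for block $i$ and $g_i$ for the value after it. Let $j\le l$ index the last rare block, with $j=l_0-1$ if there is none. By (3) and Lemma 1(i),
$$g_j\le|\sigma_\theta(z)|+\sum_{i=j+1}^l|\sigma_\theta(w_i)|+C/\delta_l .$$

For $j<i\le l$, block $i$ is not rare, and $1/\delta_i\le g_{i-1}\le g_l$. By (1) and (3), both $|\sigma_\theta(w_i)|$ and $g_i-g_{i-1}$ are at most $C(\sqrt{g_l/\delta_i}+g_l\delta_i)$. Summing the two geometric series gives
$$g_l\le|\sigma_\theta(z)|+C/\delta_l+C\sqrt{g_l/\delta_l}+C\delta_{l_0}g_l .$$
The constant does not depend on $l_0$, so we may require $C\delta_{l_0}\le1/4$. The inequality $C\sqrt{g_l/\delta_l}\le g_l/4+C^2/\delta_l$ completes the proof. ∎

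Fix such an $l_0$. For a measurable set $F$ of prefixes of length $t$, let $N_t(F)$ be the number of distinct elements of $F$ in the input tree.

**Theorem 1** Suppose Assumption 1 holds.

(i) For every $\theta\in\Theta$, the sequence $X(\theta)$ is i.i.d. with density $p_\theta$.

(ii) For every $t$ and $F$, $\ \mathbb E[N_t(F)]\le CK(t)\,\mathbb P_{2\Theta}(F)$.

(iii) For every simulator, the expected cost of running it on the input tree is at most $C\,\mathbb E_{2\Theta}[S\,K(S)]$.

(iv) For every simulator, every exact simultaneous simulation has expected cost at least $c\,\mathbb E_{\Theta}[S\,K(S)]$.

*Proof.* Part (i) is Lemma 3(i).

For (ii), first consider the end of block $l$, where the prefix has length at most $2/\delta_l^2$. Put $\rho=\min(R,\delta_l)$. Take the pieces $B$ of the first generation whose cubes have diameter at most $\rho/4$. They refine $\mathcal D_l$. Lemmas 3, 4 and 1(iii) give
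$$M_l^+(z;B)\le Cp_{\theta_B}(z)\,e^{\rho|\sigma_{\theta_B}(z)|/2}\le C\rho^{-d}\int_{|\vartheta-\theta_B|\le\rho}p_\vartheta(z)\,d\vartheta .$$
These balls lie in $2\Theta$ and have bounded overlap. Summing over $B$ yields
$$M_l^+(z;\Theta)\le C(R/\rho)^dp_{2\Theta}(z)\le CK(2^l)\,p_{2\Theta}(z).$$
If time $t$ falls within block $l$, each prefix of length $t$ in the tree has at least one extension to the end of that block. Integrating out the later inputs proves (ii), because $2^l\le t+2^{l_0}\le Ct$.

The cost of running the simulator on the tree is $\sum_tN_t(\{S\ge t\})$. Since $\sum_{t\le S}K(t)$ lies between $cSK(S)$ and $SK(S)$, part (iii) follows.

For (iv), fix $t$ and $\theta_1,\ldots,\theta_k\in\Theta$. Partition the length-$t$ prefixes with $S\ge t$ into sets $F_1,\ldots,F_k$, according to which $p_{\theta_i}$ is largest. The cycle assigned to $\theta_i$ passes through $F_i$ with probability $\mathbb P_{\theta_i}(F_i)$. The sets are disjoint, so the expected number of steps at depth $t$ is at least
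$$\sum_i\mathbb P_{\theta_i}(F_i)=\int_{\{S\ge t\}}\max_ip_{\theta_i}(z)\,dz .$$
Let the $\theta_i$ exhaust a dense subset of $\Theta$. By Lemma 1(iv), the limit is at least $cK(t)\mathbb P_\Theta(S\ge t)$. Now sum over $t$. ∎

**Corollary 1**

(i) Let $O$ be an open subset of the natural parameter space on which $\nabla^2\psi$ is positive definite. Exact simultaneous simulation with finite expected cost is possible on every compact subset of $O$ if and only if $\theta\mapsto\mathbb E_\theta[S^{1+d/2}]$ is locally integrable on $O$.

(ii) Suppose Assumption 1 holds and $\sup_{\theta\in\Xi}\mathbb E_\theta[S^{1+d/2}]\le L$. As $R\to0$, the expected cost of the input tree is $\mathbb E_{\widehat\theta}[S]+o(1)$, uniformly in $\widehat\theta$.

*Proof.* For (i), cover the compact set by finitely many balls whose doubles lie in $O$, and apply Theorem 1(iii). The converse follows from Theorem 1(iv).

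For (ii), fix $t_0$ and let block $l$ contain time $t_0$. For small $R$, we have $\mathcal D_l=\{\Theta\}$. By Lemmas 3 and 4, the expected number of prefixes through block $l$ is then at most
$$\mathbb E_{\widehat\theta}\exp\{2R(2|\sigma_{\widehat\theta}|+C/\delta_l)\}.$$
This tends to one uniformly, by Lemma 1(ii). Up to depth $t_0$, the expected number of steps off the branch of $\widehat\theta$ therefore tends to zero.

By Theorem 1(ii), the expected cost beyond depth $t_0$ is at most
$$C\,\mathbb E_{2\Theta}\big[(S+R^dS^{1+d/2})\,1\{S>t_0\}\big]\le CL\,(t_0^{-d/2}+R^d).$$
Let $R\to0$ and then $t_0\to\infty$. ∎

**Remark 1** The density $M_D$ is defined recursively, and we give no closed form for it. A simpler tree takes $\mathcal R=\emptyset$, so that $r_\theta=p_\theta$ and $M_D$ is never needed. Each parameter then maximizes an affine function of $\theta$ over the Poisson points.

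Lemma 3 still applies to this tree, with $g_l\le\sum_{i\le l}(|\sigma_\theta(w_i)|+C/\delta_i)$. Fix $k>1$ and take $l_0$ with $k\delta_{l_0}\le\lambda_0$. Jensen's inequality and Lemma 1(ii) give $\mathbb E_\theta e^{k\delta_l|\sigma_\theta(w_i)|}\le e^{C_k\delta_l/\delta_i}$, so $\mathbb E_\theta e^{k\delta_lg_l}$ is bounded. By Hölder's inequality, the expected cost at depth $t$ is at most $C_kK(t)\sup_\Theta\mathbb P_\theta(S\ge t)^{1-1/k}$. For suitable $l_0$, the simpler tree thus has finite expected cost whenever some moment of $S$ of order greater than $1+d/2$ is bounded on $\Theta$.

### 4.2 Analysis on the tree ratio estimator

By Theorem 1(i), at each $\theta$ the estimator (4) has exactly the distribution of the standard regenerative estimator based on $n$ cycles run at $\theta$. Its convergence is also uniform.

**Proposition 1** Fix $\Theta$ satisfying Assumption 1. Suppose $\inf_\Theta\mathbb E_\theta[A]>0$ and
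$$\mathbb E_{2\Theta}\big[(S+|Y|^b+A^b)\,S^{d/2}\big]<\infty\quad\text{for some }b>2.$$
Then (4) has expected cost $O(n)$, and $\sqrt n(\widehat\eta_{\rm tree}-\eta)$ converges weakly in $\ell^\infty(\Theta)$ to a tight centered Gaussian process. Its variance at $\theta$ is $\mathrm{Var}_\theta[Y-\eta(\theta)A]/(\mathbb E_\theta[A])^2$.

Consequently, for any distribution of bootstrapped parameters $\tilde\theta$ on $\Theta$, including an empirical one, the $\alpha$-quantiles over $\tilde\theta$ satisfy
$$\sup_{0<\alpha<1}\big|q_\alpha(\widehat\eta_{\rm tree}(\tilde\theta))-q_\alpha(\eta(\tilde\theta))\big|=O_{\mathbb P}(n^{-1/2}).$$

*Proof.* Constants in this proof may depend on the simulator and on $\Theta$. The cost bound is Theorem 1(iii). Bounding a maximum by a sum over the distinct cycles in one tree, Theorem 1(ii) gives
$$\mathbb E\sup_\Theta|Y_1(\theta)|^b\le C\,\mathbb E_{2\Theta}[|Y|^bK(S)]<\infty .$$

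Let $B$ be a piece whose cube has small diameter $\Delta$, and choose $l$ with $2^l\le1/\Delta<2^{l+1}$. Then $B$ lies in a piece of $\mathcal D_l$. By Lemmas 3 and 4, the probability that $B$ does not share one prefix through block $l$ is at most
$$\Delta\,\mathbb E_{\theta_B}\big[2|\sigma_{\theta_B}|+C/\delta_l\big]\le C\sqrt\Delta .$$
Lemma 1(iv) gives $\mathbb P_{\theta_B}(S>t)\le CK(t)\mathbb P_{2\Theta}(S>t)\le C/t$. Hence $Y_1(\cdot)$ is constant on $B$ with probability at least $1-C\sqrt\Delta$. By Hölder's inequality,
$$\mathbb E\big(\sup_BY_1-\inf_BY_1\big)^2\le C\Delta^{1/2-1/b}.$$

There are $O(\Delta^{-d})$ such pieces, and the same argument applies to $A$. The class $\{Y_1(\theta),A_1(\theta):\theta\in\Theta\}$ therefore has polynomial $L^2$ bracketing numbers $N_{[\,]}(u)$. A class with $\int_0^1\sqrt{\log N_{[\,]}(u)}\,du<\infty$ is Donsker (Van der Vaart 2000, Theorem 19.5).

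Writing bars for averages over trees, $\widehat\eta_{\rm tree}-\eta=(\overline Y-\eta\overline A)/\overline A$. The function $\eta$ is bounded, so the limit follows from Slutsky's lemma. Finally, each quantile changes by at most $\sup_\Theta|\widehat\eta_{\rm tree}-\eta|$. ∎

### 4.3 Analysis on the minimax cost

We now drop the requirement of exactness and compare all estimation procedures.

**Assumption 2** For given $a\ge1$, $b\ge2$ and $L$, and for all $\theta\in2\Theta$,
$$\mathbb E_\theta[S^a]\le L,\qquad\mathbb E_\theta[|Y|^b+A^b]\le L,\qquad\mathbb E_\theta[A]\ge1/L.$$

A procedure has *accuracy* $\varepsilon$ if $\sup_{\theta\in\Theta}\mathbb E[(\widehat\eta(\theta)-\eta(\theta))^2]\le\varepsilon^2$ for every simulator satisfying Assumption 2. Let $\mathrm{Cost}_{\rm all}(\varepsilon)$ be the infimum of the worst-case expected cost over procedures of accuracy $\varepsilon$. Define $\mathrm{Cost}_{\rm pool}(\varepsilon)$ by restricting the infimum to pooling procedures. Put
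$$\beta=a(1-1/b),\qquad\gamma=a(1-2/b),\qquad T=\lceil\varepsilon^{-1/\beta}\rceil .$$
Note that $2\beta=a+\gamma$.

**Theorem 2** Suppose Assumption 1 holds and $L\ge L_0(a)$, a constant depending only on $a$. For all $\varepsilon\le\varepsilon_0$,
$$\mathrm{Cost}_{\rm all}(\varepsilon)\asymp\varepsilon^{-2}+T\,K(T),\qquad\mathrm{Cost}_{\rm pool}(\varepsilon)\asymp\varepsilon^{-2}+T^a\,K(T).$$
The threshold $\varepsilon_0$ and the implied constants depend only on $a,b,L$, the input family and $\Xi$. The upper bounds are attained by (5) and (6), respectively. The lower bounds remain valid if the MSE is only averaged over $\Theta$.

The two formulas have a simple interpretation. Cycles with up to $T$ inputs matter, and such cycles can behave differently in $K(T)$ parameter regions. A pooling procedure may wait $T^a$ cycles for a long one in each region. The tree shares this wait and pays about $T$ steps per region.

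*Proof of the upper bounds.* Both (5) and (6) have mean $\mathbb E_\theta[Y1\{S\le T\}]$. The inequalities of Hölder and Markov give
$$\mathbb E_\theta[|Y|1\{S>T\}]\le LT^{-\beta}\le L\varepsilon,\qquad\mathbb E_\theta[Y^2S^\gamma]\le L,\tag{11}$$
and the same bounds hold for $A$. The error of the returned ratio is at most
$$L\,|\widehat Y-\mathbb E_\theta Y|+L\,|\eta(\theta)|\,|\widehat A-\mathbb E_\theta A|,$$
and $\eta$ is bounded. It therefore suffices to make both variances $O(\varepsilon^2)$, and then to rescale $\varepsilon$ by a constant.

For $h\ge0$, we will use
$$\max_{1\le t\le T}t^{-h}K(t)\le C\,[1+T^{-h}K(T)].\tag{12}$$
This holds because $K(t)\le2^d(1+R^dt^{d/2})$, the radius $R$ is bounded, and powers are monotone.

A summand of (5) has second moment at most $\mathbb E_\theta[Y^2S^\gamma]\le L$. Hence $n=\lceil\varepsilon^{-2}\rceil$ trees suffice. By Theorem 1(ii) and (12), one truncated tree has expected cost at most
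$$C\sum_{t\le T}t^{-\gamma}K(t)\,\mathbb P_{2\Theta}(S\ge t)\le C\,\mathbb E_{2\Theta}[S^a]\max_{t\le T}t^{1-2\beta}K(t)\le C\,[1+T^{1-2\beta}K(T)].$$
Multiplying by $n\asymp T^{2\beta}$ gives the first upper bound.

By Lemma 1(iv), (11) and (12), a summand of (6) has second moment at most
$$C\,\mathbb E_\theta[Y^2K(S)1\{S\le T\}]\le C\,[1+T^{-\gamma}K(T)].$$
Thus $n\asymp\varepsilon^{-2}+T^aK(T)$ cycles suffice. Each has expected cost at most $L$. ∎

*Proof of the lower bounds.* We use the classical random-sign argument of Bakhvalov; see Novak (1988). Suppose that the simulator depends on independent fair signs $\omega_Q$, that $\eta(\theta)=\sum_Q\omega_Qf_Q(\theta)$, and that a sign affects the observations only when a cycle outputs it. Given a procedure's observations, the signs it has not seen are still independent and fair.

Let $W_Q$ be the average of $f_Q^2$ over $\Theta$, and let $J$ be the number of signs seen. The MSE, averaged over the signs and over $\Theta$, is at least the expected conditional variance. It is therefore at least
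$$\sum_QW_Q-\mathbb E[J]\,\sup_QW_Q.\tag{13}$$
All the simulators below have $A=1$.

*The term $\varepsilon^{-2}$.* Choose a set of inputs on which $U$ is bounded and $\pi$ has positive finite integral. Split it into $k$ sets $Q$ of equal $\pi$-mass, so that $\mathbb P_\theta(Q)\asymp1/k$ on $\Xi$. Let $S=1$. Let $Y=\omega_Q$ if $Z_1\in Q$, and $Y=0$ if $Z_1$ lies in none of these sets.

Then (13) is at least $c/k-C\,\mathbb E[J]/k^2$. Take $k=\lfloor c/(2\varepsilon^2)\rfloor$. Accuracy $\varepsilon$ forces $\mathbb E[J]\ge c'k$, and each sign costs at least one step.

*The terms involving $K(T)$.* Let $t\ge2$ be an integer and put $j=\lceil a\log_2t\rceil$. Partition $\mathbb R^d$ into cubes $Q$ of side $t^{-1/2}$. The simulator works in three stages.

1. It reads inputs in pairs. A pair succeeds if the first coordinate of its first member is smaller than that of its second. At the first failure, the cycle ends with $Y=0$.
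2. After $j$ successes, it reads $t$ inputs and records the cube $Q$ containing their average sufficient statistic $\overline U$.
3. It reads $t$ more inputs and ends with $Y=t^{a/b}\omega_Q$.

Under every parameter, each pair succeeds with probability $1/2$. Stage 2 is thus reached with probability $2^{-j}\in(t^{-a}/2,\,t^{-a}]$. It follows that $\mathbb E_\theta[|Y|^b]\le1$ and that $\mathbb E_\theta[S^a]$ is bounded by a constant depending only on $a$. Hence Assumption 2 holds for $L\ge L_0(a)$. Here
$$f_Q(\theta)=2^{-j}t^{a/b}\,\mathbb P_\theta(\overline U\in Q),\qquad2^{-j}t^{a/b}\asymp t^{-\beta}.$$

By Chebyshev's inequality, a bounded number of cubes carry at least half of the law of $\overline U$. The Cauchy–Schwarz inequality then gives $\sum_QW_Q\ge ct^{-2\beta}$.

Let $u_Q$ be the center of $Q$. Lemma 1(ii), with $\lambda=\lambda_0/\sqrt t$, gives
$$\mathbb P_\theta(\overline U\in Q)\le C\exp\{-\lambda_0\sqrt t\,|u_Q-\nabla\psi(\theta)|\}.$$
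The map $\nabla\psi$ is injective on $\Xi$, with Jacobian bounded below. The average of this probability over $\Theta$ is therefore at most $\min\{1,C(R\sqrt t)^{-d}\}$. Hence $W_Q\le Ct^{-2\beta}/K(t)$, and (13) is at least
$$t^{-2\beta}\big(c-C\,\mathbb E[J]/K(t)\big).$$
Take the largest $t$ with $ct^{-2\beta}\ge2\varepsilon^2$. Then $t\asymp T$, and accuracy $\varepsilon$ forces $\mathbb E[J]\ge c'K(T)$.

Cycles that output different signs already differ at the end of Stage 2. Their steps in Stage 3 are therefore distinct, so every procedure has cost at least $tJ$. This gives the lower bound of order $TK(T)$.

In a pooling procedure, each new cycle reaches Stage 2 with conditional probability $2^{-j}$, whichever parameter is chosen. The expected number of cycles is therefore at least $2^j\,\mathbb E[J]$. This gives the lower bound of order $T^aK(T)$. ∎

For a fixed ball, Theorem 2 says that the cost exponents are
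$$\max\Big\{2,\frac{1+d/2}{\beta}\Big\}\ \text{ for all procedures},\qquad\max\Big\{2,\frac{a+d/2}{\beta}\Big\}\ \text{ for pooling}.$$
Whenever $a>1$ and pooling fails to attain $\varepsilon^{-2}$, it is worse than the optimum by a power of $1/\varepsilon$. Table 1 shows the case of second moments.

Table 1: Order of the minimax cost for $a=b=2$ and a fixed ball.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Pooling procedures | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-(2+d/2)}$ |
| All procedures | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-(1+d/2)}$ |

The first row corresponds to an MSE of order $N^{-4/(4+d)}$. This is the rate obtained by optimizing $k$ in the pointwise kNN bound of He, Song, and Feng (2023, Proposition 1). Over this class of simulators, LR weights cannot guarantee a better rate.

## 5 QUEUEING EXAMPLES

In both examples, an input consists of a customer's service time and the time until the next arrival. A cycle starts with an arrival to an empty system, and $d=2$.

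**The $M/M/1/10$ queue.** This is the example of He, Song, and Feng (2023). Let $\lambda$ and $\mu$ be the arrival and service rates. After any arrival, whatever the queue length, the system empties before the next arrival with probability at least $(\mu/(\lambda+\mu))^{10}$. Thus $S$ has a geometric tail, uniformly on compact parameter sets. The cycle length and the integrated number in system have moments of all orders.

By Proposition 1, the tree estimates all bootstrap quantiles on $\Theta$ at rate $n^{-1/2}$ with expected cost $O(n)$. By Corollary 1(ii), its expected number of steps per tree approaches that of one cycle at $\widehat\theta$ as the ball shrinks.

**The $M/G/1$ queue with Pareto service.** Let the service density be $\xi z^{-\xi-1}$ on $z\ge1$, and let $\theta=(\lambda,\xi)$ range over the stable region. This is an exponential family. Here $S$ is the total size of a subcritical branching process whose offspring count is the number of arrivals during one service. Consequently, $\mathbb E_\theta[S^2]$ is locally bounded where $\xi>2$ and infinite where $\xi\le2$. In neither case does $S$ have an exponential moment.

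Take distinct stable parameters $\theta$ and $\tilde\theta$, close enough that $2\tilde\theta-\theta$ is also stable. The LR of a cycle with inputs $\mathbf Z$ satisfies
$$\mathbb E_\theta\Big[\Big(\frac{p_{\tilde\theta}(\mathbf Z)}{p_\theta(\mathbf Z)}\Big)^2\Big]=\mathbb E_{2\tilde\theta-\theta}\big[e^{\zeta S}\big]=\infty,\qquad\zeta=\psi(2\tilde\theta-\theta)-2\psi(\tilde\theta)+\psi(\theta)>0.$$
The pairwise LR weights therefore have infinite variance, however near the neighbors are. Nevertheless, Corollary 1(i) provides exact, unweighted cycles at finite expected cost on every compact set of stable parameters with $\xi>2$. By Theorem 1(iv), no method can do so on a ball in which $\xi\le2$ on a set of positive volume.

## REFERENCES

Angel, O., and Y. Spinka. 2019. "Pairwise Optimal Coupling of Multiple Random Variables". arXiv:1903.00632.

Barton, R. R., H. Lam, and E. Song. 2022. "Input Uncertainty in Stochastic Simulation". In *The Palgrave Handbook of Operations Research*, 573–620. Cham: Springer.

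Clarke, B. S., and A. R. Barron. 1990. "Information-Theoretic Asymptotics of Bayes Methods". *IEEE Transactions on Information Theory* 36(3):453–471.

Ernst, P. A., W. S. Kendall, G. O. Roberts, and J. S. Rosenthal. 2019. "MEXIT: Maximal Un-coupling Times for Stochastic Processes". *Stochastic Processes and their Applications* 129(2):355–380.

Feng, B. M., and E. Song. 2019. "Efficient Input Uncertainty Quantification via Green Simulation Using Sample Path Likelihood Ratios". In *Proceedings of the 2019 Winter Simulation Conference*.

Feng, M., and J. Staum. 2017. "Green Simulation: Reusing the Output of Repeated Experiments". *ACM Transactions on Modeling and Computer Simulation* 27(4).

Giles, M. B., and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

He, L., B. Feng, and E. Song. 2024. "Efficient Input Uncertainty Quantification for Ratio Estimator". arXiv:2410.04696. Published in *INFORMS Journal on Computing*, doi:10.1287/ijoc.2024.0914.

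He, L., E. Song, and B. Feng. 2023. "Efficient Input Uncertainty Quantification for Regenerative Simulation". In *Proceedings of the 2023 Winter Simulation Conference*.

Hybinette, M., and R. M. Fujimoto. 2001. "Cloning Parallel Simulations". *ACM Transactions on Modeling and Computer Simulation* 11(4):378–407.

Last, G., and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Li, C. T., and A. El Gamal. 2018. "Strong Functional Representation Lemma and Applications to Coding Theorems". *IEEE Transactions on Information Theory* 64(11):6967–6978.

Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Berlin: Springer.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation with Square Root Convergence for SDE Models". *Operations Research* 63(5):1026–1043.

Rubinstein, R. Y., and A. Shapiro. 1993. *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method*. Chichester: Wiley.

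Shtarkov, Y. M. 1987. "Universal Sequential Coding of Single Messages". *Problems of Information Transmission* 23(3):175–186.

Vakili, P. 1991. "Using a Standard Clock Technique for Efficient Simulation". *Operations Research Letters* 10(8):445–452.

Van der Vaart, A. W. 2000. *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Veach, E., and L. J. Guibas. 1995. "Optimally Combining Sampling Techniques for Monte Carlo Rendering". In *Proceedings of SIGGRAPH '95*, 419–428.

Völlering, F. 2016. "On Maximal Agreement Couplings". arXiv:1608.01511.

Wilson, D. B. 2000. "Layered Multishift Coupling for Use in Perfect Sampling Algorithms (with a Primer on CFTP)". In *Monte Carlo Methods*, Fields Institute Communications 26. Providence: American Mathematical Society.
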